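\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Backward Induction for Finite Stochastic Games with Asymmetric Information and Strategy-Independent Beliefs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-horizon stochastic games with finitely many states, actions and observations are considered, in which each controller acts on common and private information. Both kinds of information are updated recursively, common information is never lost, and the belief conditioned on the common information does not depend on the strategies. For such games, Nayyar, Gupta, Langbort and Ba\c{s}ar showed that solving one-stage Bayesian games backward in time yields a \emph{common information based Markov perfect equilibrium}, and that one always exists in behavioral strategies. A shorter proof is given under the same assumptions. One telescoping sum expresses the effect of an arbitrary deviation through its effects in the one-stage games. The correctness of the algorithm and its converse both follow from this sum, for pure and behavioral strategies at once. The proof needs no auxiliary game, no analysis of best responses in the dynamic game, and no Markov decision theory. Its only outside ingredient is Nash's theorem, which is used for existence.
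\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic game, several controllers steer one random system, each with a cost of its own. When all of them observe the state and the horizon is finite, an equilibrium can be assembled from static games, starting at the last stage \cite{FT}. When they observe different things, this procedure usually breaks down. What a controller can infer at a late stage then depends on the strategies used earlier, and those have not yet been computed.

A class of finite games free of this difficulty was identified by Nayyar, Gupta, Langbort and Ba\c{s}ar \cite{NGLB}. In these games the conditional distribution of the state and the private information, given the common information, is the same under all strategies. The main theorem of \cite{NGLB} states that equilibria of one-stage Bayesian games, computed backward in time, then combine into a common information based Markov perfect equilibrium. Its proof passes to a game among virtual players and shows that the belief is a controlled Markov process there. It next shows that a Markov strategy has a Markov best response, and characterizes equilibria by coupled dynamic programs. Finally, it checks that the one-stage equilibria solve these programs.

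The same route was followed for linear-Gaussian games in \cite{GNLB}, and the same reformulation was recently used for infinite-horizon games in \cite{SM}. Value iteration directly over the common information was studied in \cite{LZ}, with complexity bounds for approximate equilibria. For games with perfect recall, existence of equilibria based on compressed information was proved in \cite{TST} through a best-response correspondence defined by dynamic programs.

Is it necessary to solve a deviating controller's optimization problem in order to prove the theorem? We show that it is not. The basic observation is that, given the common information, each stage of the dynamic game is a play of the corresponding one-stage Bayesian game, whatever strategies are in use. The continuation values in the costs of these games cancel when the stages are added. A controller that cannot gain in any one-stage game therefore cannot gain in the dynamic game. Under the assumptions of \cite{NGLB}, this proves its backward induction theorem (Theorem~3 there) and its necessary and sufficient condition for equilibrium (Theorem~2). With Nash's theorem it also proves the existence result (Theorem~4).

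The model, the algorithm and these statements are due to \cite{NGLB}. The cancellation is also a known device. It is the performance difference identity of Markov decision processes \cite{Howard,KL}, a close relative of the martingale optimality principle \cite{DV}. It has been applied to unilateral deviations in fully observed games (see, for example, \cite[Lemma~2.5]{FKPP}) and to policy gradient methods in partially observed potential games \cite{YD}. Our contribution is to show that this device, applied in the original game, replaces the chain of reductions described above. We derive the identity from scratch.

\subsection{Notation}
We write random variables in upper case and their values in lower case. Subscripts refer to time and superscripts to controllers. Dropping the superscript collects all controllers, as in $U_t=(U^1_t,\dots,U^n_t)$, and $-i$ stands for all controllers other than $i$. The set of distributions on a finite set $\mathcal A$ is $\Delta(\mathcal A)$. Probability and expectation under a strategy profile $g$ are $\PP^g$ and $\EE^g$. Results of \cite{NGLB} are numbered as in its arXiv version.

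\subsection{Organization}
Section~\ref{sec:model} describes the game and the two assumptions. Section~\ref{sec:main} proves the backward induction theorem and its converse, and Section~\ref{sec:exist} proves existence. Section~\ref{sec:discussion} compares the argument with the original one, and Section~\ref{sec:conclusion} concludes. Two elementary lemmas are proved in the appendices.

\section{The Basic Game \textbf{G1}}\label{sec:model}

\subsection{The Dynamic System}
There are $n$ controllers and $T$ stages, and all variables take finitely many values. (In \cite{NGLB} the results are written for $n=2$.) The state and the observations obey
\begin{equation}\label{eq:system}
X_{t+1}=f_t(X_t,U_t,W^0_t),\qquad Y^i_t=h^i_t(X_t,W^i_t),
\end{equation}
where $U^i_t\in\mathcal U^i_t$ is the action of controller $i$. The initial state $X_1$ and all the noise variables $W^j_t$ are mutually independent.

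\subsection{Information and Strategies of the Controllers}
At time $t$, controller $i$ knows its private information $P^i_t\in\mathcal P^i_t$ and the common information $C_t$. Each is a specified subcollection of $(Y_1,\dots,Y_t,U_1,\dots,U_{t-1})$. A \emph{behavioral strategy} $g^i=(g^i_1,\dots,g^i_T)$ draws $U^i_t$ from a distribution
\[
g^i_t(P^i_t,C_t)\in\Delta(\mathcal U^i_t),
\]
using fresh private randomness at each stage. It is \emph{pure} if all these distributions are point masses. Strategies are behavioral unless we say otherwise. The cost of a profile $g=(g^1,\dots,g^n)$ to controller $i$ is
\[
J^i(g)=\EE^g\Big[\sum_{t=1}^T \ell^i(X_t,U_t)\Big].
\]
The profile is a Nash equilibrium if $J^i(g)\le J^i(\tilde g^i,g^{-i})$ for all $i$ and $\tilde g^i$. This is game \textbf{G1} of \cite{NGLB}.

\subsection{Evolution of Information}
\begin{assumption}\label{as:evolution}
There are fixed maps $\zeta_{t+1}$ and $\xi^i_{t+1}$ such that $C_{t+1}=(C_t,Z_{t+1})$ and
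\[
Z_{t+1}=\zeta_{t+1}(P_t,U_t,Y_{t+1}),\qquad P^i_{t+1}=\xi^i_{t+1}(P^i_t,U^i_t,Y^i_{t+1}).
\]
\end{assumption}

Put $S_t=(X_t,P_t)$ and $N_t=(W^0_t,W^1_{t+1},\dots,W^n_{t+1})$. Substituting \eqref{eq:system} into Assumption~\ref{as:evolution} gives a fixed map $\Phi_t$ with
\begin{equation}\label{eq:step}
(S_{t+1},Z_{t+1})=\Phi_t(S_t,U_t,N_t).
\end{equation}
Under every profile, the noise $(N_t,\dots,N_{T-1})$ is independent of $(C_t,S_t,U_t)$.

\subsection{Common Information Based Beliefs}
A profile $g$ \emph{reaches} a value $c$ of $C_t$ if $\PP^g(C_t=c)>0$. This depends only on the control laws before time $t$. Let $\mathcal C_t$ be the set of values reached by some pure profile.

\begin{assumption}[Strategy Independence of Beliefs]\label{as:beliefs}
For each $t$ and $c\in\mathcal C_t$, all pure profiles that reach $c$ give the same conditional distribution of $S_t$ given $C_t=c$.
\end{assumption}

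Both assumptions are in force from now on. Call this distribution $b_t(c)$. The common information based belief is $\Pi_t=b_t(C_t)$, and its possible values form the finite set $\mathcal R_t=b_t(\mathcal C_t)$.

A \emph{prescription} for controller $i$ at time $t$ is a map $\gamma^i:\mathcal P^i_t\to\Delta(\mathcal U^i_t)$. For example, $g^i_t(\cdot,c)$ is a prescription. For $\pi\in\mathcal R_t$ and $\gamma=(\gamma^1,\dots,\gamma^n)$, let $\PP_t^{\pi,\gamma}$ describe one stage played in isolation. That is, $S_t$ is drawn from $\pi$, the actions are drawn independently from the distributions $\gamma^i(P^i_t)$, and \eqref{eq:step} is applied with independent noise. At $t=T$ the last step, and all variables indexed by $T+1$, are omitted.

\begin{lemma}\label{lem:stage}
If a behavioral profile $g$ reaches $c$ at time $t$, then $c\in\mathcal C_t$. Moreover, the conditional distribution of $(S_t,U_t,S_{t+1},Z_{t+1})$ given $C_t=c$ is $\PP_t^{\pi,\gamma}$, with $\pi=b_t(c)$ and $\gamma=g_t(\cdot,c)$.
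\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stage}.
\end{IEEEproof}

In \cite{NGLB}, Assumption~\ref{as:beliefs} is also given in a recursive form, so the next lemma is part of the hypothesis there. We prove it for completeness. Call a pair $(\pi,z)$ with $\pi\in\mathcal R_t$ \emph{feasible} if $\PP_t^{\pi,\gamma}(Z_{t+1}=z)>0$ for some $\gamma$.

\begin{lemma}\label{lem:update}
For each $t<T$ there is a map $F_t$ from the feasible pairs to $\mathcal R_{t+1}$ such that $\Pi_{t+1}=F_t(\Pi_t,Z_{t+1})$ almost surely under every profile.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:update}.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{Common Information Based Markov Perfect Equilibrium}
The cost of a profile $g$ in the sub-game that starts at time $k$ from $c\in\mathcal C_k$ is
\begin{equation}\label{eq:subgame}
J^i_k(g\mid c)=\EE^g\Big[\sum_{t=k}^T\ell^i(X_t,U_t)\Bigm| C_k=c\Big].
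\end{equation}
If $g$ does not reach $c$, we first replace its laws before time $k$ by laws that do. The choice of replacement is immaterial, because $S_k$ has conditional distribution $b_k(c)$ by Lemma~\ref{lem:stage} and the later noise is independent of $(C_k,S_k)$.

A \emph{Markov profile} $\psi$ specifies a prescription $\psi^i_t(\pi)$ for every $i$, $t$ and $\pi\in\mathcal R_t$. We identify it with the profile $g^i_t(\cdot,c)=\psi^i_t(b_t(c))$. Under it, each action is chosen on the basis of $(P^i_t,\Pi_t)$ alone.

\begin{definition}\label{def:mpe}
A Markov profile $\psi$ is a \emph{common information based Markov perfect equilibrium} if
\begin{equation}\label{eq:mpe}
J^i_k(\psi\mid c)\le J^i_k(g^i,\psi^{-i}\mid c)
\end{equation}
for all $i$, $k$, $c\in\mathcal C_k$ and all strategies $g^i$, Markov or not.
\end{definition}

Such a profile is a Nash equilibrium of \textbf{G1}. To see this, take $k=1$ and average over $C_1$, whose distribution involves no strategy.

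\begin{remark}
In \cite{NGLB} this notion is phrased through a game \textbf{G2}, in which virtual player $i$ sees $C_t$ and selects a prescription $\chi^i_t(C_t)$. Writing $\chi^i_t(c)=g^i_t(\cdot,c)$ changes neither the play nor the costs. Thus \eqref{eq:mpe} is exactly the condition that $\psi$ be a Markov perfect equilibrium of \textbf{G2}, with the sub-game costs of \cite[Appendix~D]{NGLB}.
\end{remark}

\subsection{Backward Induction Algorithm}
Suppose that functions $V^i_{t+1}:\mathcal R_{t+1}\to\mathbb R$ are given, and let $\pi\in\mathcal R_t$. In the one-stage Bayesian game $SG_t(\pi)$, the variable $S_t$ has distribution $\pi$, and agent $i$ sees $P^i_t$ and picks $U^i_t$. Its expected cost under prescriptions $\gamma$ is
\begin{equation}\label{eq:Q}
Q^i_t(\pi,\gamma)=\EE_t^{\pi,\gamma}\big[\ell^i(X_t,U_t)+V^i_{t+1}(F_t(\pi,Z_{t+1}))\big].
\end{equation}
Here and below, terms containing $V^i_{T+1}$ are zero.

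We call $\gamma$ a \emph{Bayesian Nash equilibrium} if, for each $i$ and each $p^i$ of positive probability, $\gamma^i(p^i)$ is supported on actions that minimize agent $i$'s conditional expected cost against $\gamma^{-i}$, given $P^i_t=p^i$. Now $Q^i_t$ is the average of these conditional costs over $p^i$, and the term for $p^i$ depends on $\gamma^i$ only through $\gamma^i(p^i)$, linearly. The equilibrium condition is therefore the same as
\begin{equation}\label{eq:bne}
Q^i_t(\pi,\gamma)\le Q^i_t\big(\pi,(\tilde\gamma^i,\gamma^{-i})\big)\qquad\text{for all $i$ and $\tilde\gamma^i$},
\end{equation}
and it suffices to test pure $\tilde\gamma^i$.

\medskip
\noindent\underline{\textbf{Algorithm 1}} \cite{NGLB}\textbf{:} For $t=T,T-1,\dots,1$ and each $\pi\in\mathcal R_t$:
\begin{enumerate}
\item Choose any Bayesian Nash equilibrium $\psi_t(\pi)$ of $SG_t(\pi)$.
\item For each $i$, set
\begin{equation}\label{eq:V}
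V^i_t(\pi)=Q^i_t(\pi,\psi_t(\pi)).
\end{equation}
\end{enumerate}
If only pure equilibria are chosen, this is Algorithm~1 of \cite{NGLB}, which can stop for lack of one. Without that restriction it is Algorithm~2 of \cite{NGLB}.

\begin{theorem}\label{thm:main}
Let the finite game \textbf{G1} satisfy Assumptions~\ref{as:evolution} and~\ref{as:beliefs}. A Markov profile, pure or behavioral, is a common information based Markov perfect equilibrium if and only if it is a possible output of Algorithm~1.
\end{theorem}

\begin{IEEEproof}
Let $\psi$ be any Markov profile, and define $Q^i_t$ and $V^i_t$ from it by \eqref{eq:Q} and \eqref{eq:V}. Then $\psi$ is a possible output exactly when every $\psi_t(\pi)$ satisfies \eqref{eq:bne}.

Fix $i$, $k$ and $c\in\mathcal C_k$. Let $g$ be any profile, made to reach $c$ as in \eqref{eq:subgame}, and put $\Gamma_t=g_t(\cdot,C_t)$. By Lemmas~\ref{lem:stage} and~\ref{lem:update},
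\begin{equation}\label{eq:onestage}
\EE^g\big[\ell^i(X_t,U_t)+V^i_{t+1}(\Pi_{t+1})\bigm| C_t\big]=Q^i_t(\Pi_t,\Gamma_t).
\end{equation}
For $t\ge k$, subtract $V^i_t(\Pi_t)=Q^i_t(\Pi_t,\psi_t(\Pi_t))$ from both sides. Since $C_k$ is part of $C_t$, we may take expectations given $C_k=c$. On summing over $t=k,\dots,T$, the left side telescopes:
\begin{equation}\label{eq:identity}
J^i_k(g\mid c)-V^i_k(b_k(c))
=\sum_{t=k}^T\EE^g\big[Q^i_t(\Pi_t,\Gamma_t)-Q^i_t(\Pi_t,\psi_t(\Pi_t))\bigm| C_k=c\big].
\end{equation}
For $g=\psi$ the right side vanishes. Hence $V^i_k(b_k(c))=J^i_k(\psi\mid c)$, and \eqref{eq:mpe} says that the sum in \eqref{eq:identity} is nonnegative whenever $g=(g^i,\psi^{-i})$.

If every $\psi_t(\pi)$ satisfies \eqref{eq:bne}, then each term of that sum is nonnegative, because $\Gamma^{-i}_t=\psi^{-i}_t(\Pi_t)$ for $t\ge k$. This proves \eqref{eq:mpe}.

Conversely, assume \eqref{eq:mpe}, and let $g^i$ use a prescription $\tilde\gamma^i$ at time $k$ and follow $\psi^i$ afterwards. Only the term $t=k$ remains, and its nonnegativity is \eqref{eq:bne} for $\psi_k(\pi)$ at $\pi=b_k(c)$. Every $\pi\in\mathcal R_k$ has this form.
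\end{IEEEproof}

\begin{remark}
The ``if'' part contains Theorem~3 of \cite{NGLB}. The equivalence is Theorem~2 of \cite{NGLB}. That theorem defines $V^i_t(\pi)$ as the minimum of $Q^i_t(\pi,(\tilde\gamma^i,\psi^{-i}_t(\pi)))$ over $\tilde\gamma^i$ and requires $\psi^i_t(\pi)$ to attain it, which is \eqref{eq:bne} together with \eqref{eq:V}. For pure $\psi$, our converse needs only pure deviations, since it suffices to test pure $\tilde\gamma^i$. So the equivalence also holds when the game is restricted to pure strategies.
\end{remark}

\section{Existence of Equilibrium in Behavioral Strategies}\label{sec:exist}
It remains to show that the algorithm can always be completed when randomization is allowed. We use Nash's theorem \cite{Nash}: every game with finitely many players, each having finitely many actions, has an equilibrium in mixed strategies.

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{as:evolution} and~\ref{as:beliefs}, the finite game \textbf{G1} has a common information based Markov perfect equilibrium in behavioral strategies. Algorithm~1 finds one, however the one-stage equilibria are selected.
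\end{theorem}

\begin{IEEEproof}
We use the standard type-agent form of a Bayesian game \cite{Myerson}. In $SG_t(\pi)$, regard each pair $(i,p^i)$ of positive probability as a player. Its action set is $\mathcal U^i_t$, and its cost is agent $i$'s conditional expected cost given $p^i$. Mixed strategies of these players are the values $\gamma^i(p^i)$ of prescriptions, which we complete arbitrarily at the remaining $p^i$. A mixed equilibrium of this finite game is then a Bayesian Nash equilibrium of $SG_t(\pi)$. By Nash's theorem, each of the finitely many steps of Algorithm~1 can be carried out, and Theorem~\ref{thm:main} applies to the output.
\end{IEEEproof}

This is Theorem~4 of \cite{NGLB}.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the Original Proof}
Two elementary facts are common to both proofs. The first is the conditional distribution of a single stage, which is Lemma~\ref{lem:stage} here and underlies Appendices~A and~B of \cite{NGLB}. The second is the averaging over private information that gives \eqref{eq:bne}, which appears in Appendix~E there. Both proofs also obtain existence from equilibria of finite games. This is unavoidable, since Theorem~\ref{thm:exist} with $T=1$ includes Nash's theorem.

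The proofs differ in how they connect the two facts. In \cite{NGLB}, the deviating player's problem is recast as a Markov decision problem, with beliefs as states and prescriptions as actions (Theorem~1 and Lemma~7 there). Two results of Markov decision theory are then invoked. One is that Markov policies are as good as history-dependent ones (Lemma~8 and Appendix~C). The other is that dynamic programming characterizes optimal policies (Theorem~2 and Appendix~D).

The summation leading to \eqref{eq:identity} replaces all of these steps. It holds for every deviation, so there is no need to find a best one or to know that a best one is Markov. In particular, Lemma~8 of \cite{NGLB}, which Section~VI-A of that paper singles out as the key to its analysis, is neither used nor reproved. Behavioral strategies also need no second pass through the argument.

\subsection{The Role of Assumption~\ref{as:beliefs}}
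Assumption~\ref{as:beliefs} makes \eqref{eq:onestage} hold with the same function $Q^i_t$ and the same belief $b_t(C_t)$ under all profiles. A deviation can change which one-stage games are visited, but it cannot change the games themselves. In \eqref{eq:identity}, the visiting probabilities only serve as weights on nonnegative terms, so they never have to be computed. Without the assumption, an early deviation could alter the distribution under which a later stage is played, and the later terms could have either sign.

\section{Concluding Remarks}\label{sec:conclusion}
For finite games satisfying Assumptions~\ref{as:evolution} and~\ref{as:beliefs}, we derived the backward induction theorem of \cite{NGLB} and its converse from the single identity \eqref{eq:identity}. The sign of its terms gives the theorem, and a deviation at one stage gives the converse. Nash's theorem then gives existence in behavioral strategies.

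\appendices

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
For every pure profile $g$, every $c\in\mathcal C_t$ and every $s$, Assumption~\ref{as:beliefs} gives
\begin{equation}\label{eq:linear}
\PP^g(S_t=s,\,C_t=c)=b_t(c)(s)\,\PP^g(C_t=c),
\end{equation}
both sides being zero if $g$ does not reach $c$.

Now let $g$ be behavioral. Following Kuhn \cite{Kuhn}, draw in advance an independent action from $g^i_\tau(p^i,c')$ for every $(i,\tau,p^i,c')$, and play the resulting pure profile. The draws consulted at time $\tau$ are selected by the initial state, the noise and the draws for earlier times. These are independent of the draws for time $\tau$, so the play has distribution $\PP^g$. Thus $\PP^g$ is an average of distributions induced by pure profiles. It follows that $g$ reaches only elements of $\mathcal C_t$, and that it satisfies the linear relation \eqref{eq:linear}.

Given $C_t=c$, the variable $S_t$ therefore has distribution $b_t(c)$. By the rules of the game, the actions are then drawn independently from $g^i_t(P^i_t,c)$, and \eqref{eq:step} is applied with noise independent of $(C_t,S_t,U_t)$. This is the definition of $\PP_t^{\pi,\gamma}$.

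\section{Proof of Lemma~\ref{lem:update}}\label{app:update}
For a feasible pair $(\pi,z)$, fix one $\gamma$ that gives $z$ positive probability. Let $F_t(\pi,z)$ be the conditional distribution of $S_{t+1}$ given $Z_{t+1}=z$ under $\PP_t^{\pi,\gamma}$.

Take any $c\in\mathcal C_t$ with $b_t(c)=\pi$, and a profile that reaches $c$ and uses $\gamma$ there. By Lemma~\ref{lem:stage} at time $t$, this profile reaches $(c,z)$, and the conditional distribution of $S_{t+1}$ given $C_{t+1}=(c,z)$ is $F_t(\pi,z)$. By Lemma~\ref{lem:stage} at time $t+1$, the same distribution is $b_{t+1}(c,z)$. Hence
\[
F_t(b_t(c),z)=b_{t+1}(c,z)\in\mathcal R_{t+1}
\]
whenever $(b_t(c),z)$ is feasible. By Lemma~\ref{lem:stage} again, $(\Pi_t,Z_{t+1})$ is almost surely feasible under every profile.

\end{document}
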